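# How Many Nash Equilibria Can a Linear-Quadratic Game Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman equation of a linear-quadratic regulator has exponentially many solutions, of which stability selects one. In a game, stability no longer selects. With $N$ players and a scalar state there can be $2^N-1$ stabilizing linear feedback Nash equilibria, and no more. For an $n$-dimensional state, the maximal number $M(n,N)$ of equilibria of a generic game was known only to lie between $(2^N-1)^n$ and $2^{Nn(n+1)/2}$. We determine its growth rate:
$$\log M(n,N)=\Theta\big(nN+n^2\log N\big)$$
uniformly over $n\ge1$ and $N\ge2$. Thus **neither** earlier bound has the right order in general. Two players can already have $2^{n^2/20}$ equilibria. For fixed $n$, the ratio $M(n,N)/2^{nN}$ lies between constant multiples of $N^{n^2-n}$ and $N^{n^2-1}$.

## 1 Introduction

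Linear-quadratic (LQ) differential games are the basic model of several controllers sharing one plant (Starr & Ho, 1969; Başar & Olsder, 1999). Their feedback Nash equilibria solve coupled Bellman equations, which reduce to coupled algebraic Riccati equations. The number of equilibria measures how ambiguous the model's prediction is. It also bounds from below the cost of any algorithm that lists them.

*What is known about this number depends on the state dimension.*

**Scalar State:** The maximum is $2^N-1$ (Engwerda, 2000), and the dependence on the parameters is well understood (Engwerda, 2016).

**Vector State:** To our knowledge, only two elementary bounds are available. Running $n$ scalar games side by side gives $(2^N-1)^n$ equilibria. Bézout's theorem allows at most $2^{Nn(n+1)/2}$ in a generic game. The exponents differ by a factor of order $n$, even for two players.

We close this gap up to a constant factor in the exponent. Our starting point is the analysis of You, Molu & Abraham (2025). They obtain exponentially many solutions of a single Bellman equation by choosing invariant subspaces of a Hamiltonian matrix, and show that all but one are unstable. We make the same choice for each player while holding the closed-loop matrix fixed. Stability is then a property of that matrix, so it excludes none of the choices. The problem becomes one of counting the choices that fit together.

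We prove three results:

1. **An upper bound.** $M(n,N)\le 2^{nN}(5N)^{2n^2}$, and $M(n,N)=O(2^{nN}N^{n^2-1})$ for fixed $n$.
2. **A two-player lower bound.** $M(n,2)\ge 2^{n^2/20}$. An exponent of order $n^2$ occurs even for $\dot x=Ax+u_1+u_2$ with $A$ diagonal.
3. **Many-player lower bounds.** Solutions of real Schubert problems can be turned into equilibria. This gives $M(n,N)=\Omega(2^{nN}N^{n^2-n})$ for fixed $n$, and completes the proof that $\log M(n,N)=\Theta(nN+n^2\log N)$.

For example, at $N=n$ the earlier exponents have orders $n^2$ and $n^3$, and the true order is $n^2\log n$.

Section 2 defines the counting problem. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses earlier work. Two proofs are deferred to Appendix A.

## 2 Background

This section fixes the class of games and the quantity to be counted. We write $X^\circ=X-\frac{\operatorname{tr}X}{n}I$ for the traceless part of an $n\times n$ matrix. Logarithms are natural unless a base is shown.

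### 2.1 Problem Setting

The state $x\in\mathbb R^n$ and the costs of the $N$ players obey
$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad J_i=\int_0^\infty\big(x^\top Q_ix+u_i^\top R_iu_i\big)\,dt,\tag{1}$$
with $Q_i\succ0$ and $R_i\succ0$. The input dimensions are arbitrary, so $S_i=B_iR_i^{-1}B_i^\top$ can be any positive semidefinite matrix.

An *equilibrium* is a stabilizing tuple of constant linear state feedbacks such that no player can lower its cost, from any initial state, by switching to another such feedback that keeps the loop stable.

### 2.2 Coupled Riccati Equations

The equilibria are exactly the feedbacks $u_i=-R_i^{-1}B_i^\top P_ix$, where the $P_i$ are real symmetric matrices satisfying
$$F^\top P_i+P_iF+P_iS_iP_i+Q_i=0\quad(1\le i\le N),\tag{2}$$
$$F=A-\sum_jS_jP_j,\tag{3}$$
and $F$ is Hurwitz (Engwerda, 2005, Chapter 8). The feedbacks determine the $P_i$ through the Lyapunov equations (2). We therefore identify an equilibrium with $P=(P_1,\dots,P_N)$.

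A solution of a square system of equations is *regular* if the Jacobian there is invertible. After substituting (3), the Jacobian of (2) acts on tuples of symmetric matrices by
$$(X_i)_i\mapsto\Big(F^\top X_i+X_iF-\sum_{j\ne i}(X_jS_jP_i+P_iS_jX_j)\Big)_i.\tag{4}$$

**Definition 1.** $M(n,N)$ is the largest number of regular equilibria of a game (1).

Bézout's theorem gives $M(n,N)\le2^{Nn(n+1)/2}$. By Sard's theorem, all equilibria are regular for almost every $(Q_1,\dots,Q_N)$. By the implicit function theorem, regular solutions persist under $C^1$-small perturbations. Hence almost every game has at most $M(n,N)$ equilibria, and an open set of games has at least that many.

Persistence also lets us prove lower bounds with $Q_i=0$, since these weights can then be perturbed to positive definite ones.

## 3 On the Solutions of the Coupled Equations

We first describe one player's options when $F$ is fixed. We then derive the upper bound and record the product lower bound.

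### 3.1 Freezing the Closed Loop

For fixed $F$, the equations (2) decouple. Define the Hamiltonian matrices
$$H_i(F)=\begin{bmatrix}F&S_i\\-Q_i&-F^\top\end{bmatrix}.$$
Multiplying out shows that a matrix $P_i$ solves (2) if and only if its graph $\{(x,P_ix)\}$ is invariant under $H_i(F)$. In that case $H_i(F)$ acts on the graph as $F+S_iP_i$.

When $Q_i=0$, solutions can be written explicitly. Let $F$ be Hurwitz and put $G=-F^\top$. Call a real $G$-invariant subspace $W$ *spectral* if $G$ has no eigenvalue in common on $W$ and on $\mathbb R^n/W$. Such a subspace continues analytically, as $W(G)$, when $G$ varies.

Let $V$ be a basis matrix of $W$, with $GV=V\Gamma$. For $S\succ0$ define
$$P(G,W,S)=VX^{-1}V^\top,\qquad\text{where}\quad\Gamma^\top X+X\Gamma=V^\top SV.\tag{5}$$
Here $X\succ0$, because $-\Gamma$ is Hurwitz. The matrix (5) does not depend on the basis and has range $W$. It is zero if $W=0$.

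**Lemma 1.** *Let $S_i\succ0$, let $-G$ be Hurwitz, and let $W_1,\dots,W_N$ be spectral subspaces of $G$. Suppose that $G$ is a regular solution of*
$$-G+\sum_iP\big(G,W_i(G),S_i\big)\,S_i=A^\top.\tag{6}$$
*Then the matrices $P_i=P(G,W_i,S_i)$ form a regular equilibrium of the game with all $Q_i=0$.*

*Proof.* By (5),
$$GP+PG^\top=VX^{-1}(X\Gamma+\Gamma^\top X)X^{-1}V^\top=PSP,$$
which is (2). Equation (6) is the transpose of (3).

The matrix $(F+SP)^\top=-G+PS$ maps $V$ to $VX^{-1}\Gamma^\top X$, and it acts as $-G$ on $\mathbb R^n/W$. Since $W$ is spectral and $-G$ is Hurwitz, no two of its eigenvalues sum to zero. So the derivative of (2) in $P_i$, at fixed $F$, is invertible. Eliminating the $P_i$ from (2)–(3) therefore preserves regularity, and it leaves (6). ∎

### 3.2 An Upper Bound

We use the multihomogeneous Bézout theorem (Morgan & Sommese, 1987). Suppose the unknowns of a square polynomial system form groups of sizes $n_1,n_2,\dots$, and equation $l$ has degree at most $d_{lk}$ in group $k$. Then the number of isolated complex solutions is at most the coefficient of $\prod_k z_k^{n_k}$ in $\prod_l\sum_kd_{lk}z_k$.

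**Theorem 2.** *Let $g(t)=\sum_k\binom{2n-1}{k}\binom nk t^k$, and let $[t^k]$ denote the coefficient of $t^k$. Then*
$$M(n,N)\le2^{nN}\,[t^{n^2-1}]\Big((1+t)^{n^2-1}g(t)^{nN}\Big)\le2^{nN}(5N)^{2n^2}.$$
*In particular, $M(n,N)=O(2^{nN}N^{n^2-1})$ for fixed $n$.*

*Proof.* Take a game with $M=M(n,N)$ regular equilibria.

*Step 1: simple spectra.* Near each regular equilibrium, the map $(A,P)\mapsto(A,Q)$ defined by (2)–(3) is a local diffeomorphism. Let $\lambda_{i1},\dots,\lambda_{in}$ be the eigenvalues of $F+S_iP_i=A-\sum_{j\ne i}S_jP_j$. On an open dense set of $(A,P)$, the $2n$ numbers $\pm\lambda_{ij}$ are distinct for each $i$. After perturbing $(A,Q)$, we may assume that this holds at all $M$ equilibria.

*Step 2: adjoining eigenvectors.* Since $H_i(F)$ is Hamiltonian, $\det(\lambda I-H_i(F))=\chi_i(F,\lambda^2)$ for a polynomial $\chi_i$. Write $\chi_i[\mu_1,\dots,\mu_j]$ for its divided differences in the second argument.

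Fix a generic $(2n-1)\times2n$ matrix $\Omega$ and a generic affine hyperplane in $\mathbb C^{2n}$. Take as unknowns unrestricted complex matrices $F,P_i$, scalars $\lambda_{ij}$, and vectors $v_{ij}=(x_{ij},y_{ij})$ in that hyperplane. For $i\le N$ and $j\le n$, impose
$$\chi_i[\lambda_{i1}^2,\dots,\lambda_{ij}^2]=0,\qquad\Omega\big(H_i(F)-\lambda_{ij}I\big)v_{ij}=0,\qquad P_ix_{ij}=y_{ij}.\tag{7}$$
Impose also
$$\Big(F+\sum_iS_iP_i-A\Big)^\circ=0,\qquad(1-N)\operatorname{tr}F+\sum_{i,j}\lambda_{ij}=\operatorname{tr}A.\tag{8}$$
This system is square. Each equilibrium gives $n!^N$ solutions, one for each ordering of each player's eigenvalues.

*Step 3: these solutions are isolated.* Consider a complex solution close to one of them. By Newton interpolation, the first equations in (7) make each $\lambda_{ij}$ an eigenvalue of $H_i(F)$. The matrix $\Omega(H_i(F)-\lambda_{ij}I)$ still has rank $2n-1$, so $v_{ij}$ is the corresponding eigenvector. The vectors $x_{i1},\dots,x_{in}$ are still independent. Hence the graph of $P_i$ is invariant, and (2) holds.

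For the standard symplectic form $\omega$, the Hamiltonian property gives $(\lambda_{ij}+\lambda_{ik})\,\omega(v_{ij},v_{ik})=0$. So the graph is isotropic, which means that $P_i$ is symmetric. Finally, $\sum_j\lambda_{ij}=\operatorname{tr}(F+S_iP_i)$, so (8) gives (3).

By regularity, $P$ is the original equilibrium. It determines $F$ and, locally, the $\lambda_{ij}$ and $v_{ij}$.

*Step 4: counting.* Put $F$ and all $\lambda_{ij}$ in one group, with marker $h$. Put all $P_i$ in a second group, with marker $p$. Give each $v_{ij}$ its own group, with marker $a_{ij}$.

The $j$-th divided difference has total degree at most $2(n-j+1)$ in $(F,\lambda)$. Hence $n!^NM$ is at most the coefficient of $h^{n^2+nN}p^{Nn^2}\prod a_{ij}^{2n-1}$ in
$$(2^nn!)^Nh^{nN}\cdot h\,(h+p)^{n^2-1}\prod_{i,j}(h+a_{ij})^{2n-1}(p+a_{ij})^n.$$
Since $[a^{2n-1}](h+a)^{2n-1}(p+a)^n=p^ng(h/p)$, the first inequality follows. As $g(0)=1$, the coefficient in that inequality is a polynomial in $N$ of degree at most $n^2-1$.

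For the second inequality, take $t=1/(2N^2)$. Then
$$g(t)\le\Big(1+\frac1{2N}\Big)^{2n}\Big(1+\frac1N\Big)^n\le e^{2n/N}.$$
All coefficients are nonnegative, so the one we need is at most
$$(1+1/t)^{n^2-1}g(t)^{nN}\le(3e^2N^2)^{n^2}\le(5N)^{2n^2}.\qquad∎$$

### 3.3 Product Games

**Lemma 3.** *Set $M(0,N)=1$. Then $M(n,N+1)\ge M(n,N)$ and $M(n+1,N)\ge(2^N-1)M(n,N)$. In particular, $M(n,N)\ge(2^N-1)^n$.*

*Proof.* See Appendix A. ∎

## 4 A Two-Player Game with $2^{\Omega(n^2)}$ Equilibria

Product games give $3^n$ equilibria for two players. To reach an exponent of order $n^2$, we need that many independent binary choices. We find them among the off-diagonal entries of $P_1$ and $P_2$.

For a real polynomial $\Phi$, let $\nu(\Phi)$ be the largest number of nondegenerate real critical points of $\Phi-\ell$ over all linear forms $\ell$. It is finite by Bézout's theorem. It is unchanged by invertible linear substitutions, and by adding a nondegenerate quadratic form in new variables. If cubics $\Phi_\epsilon$ converge to $\Phi_0$ coefficientwise, then $\nu(\Phi_\epsilon)\ge\nu(\Phi_0)$ for small $\epsilon$.

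**Lemma 4.** *Let $m\ge1$, and let $\tau,c_1,c_2,c_3$ be nonzero reals. There are $h_0,\dots,h_{m-1}>0$ such that*
$$\Phi=\tau\sum_{i,j,k=0}^{m-1}x_{ij}y_{jk}z_{ki}+\sum_{i,j=0}^{m-1}h_ih_j\big(c_1x_{ij}^2+c_2y_{ij}^2+c_3z_{ij}^2\big)\tag{9}$$
*satisfies $\nu(\Phi)\ge2^{m(m+1)/2}$.*

*Proof.* Put $L=m-1$ and $h_i=\eta^{(2L+1)/4-i}$. As $\eta\to0$, the product $h_ih_j$ tends to $0$ if $i+j\le L$, and to $\infty$ otherwise. In the second case, substitute $x_{ij}/\sqrt{h_ih_j}$ for $x_{ij}$, and likewise for $y_{ij}$ and $z_{ij}$. The limit is a nondegenerate quadratic form in these variables, plus the cubic part of (9) restricted to the remaining variables.

To this cubic we apply the weights of Strassen (1987). Write $\bar\imath=i-L/3$, and multiply each of $x_{ij},y_{ij},z_{ij}$ by $\theta^{\bar\imath^2+2\bar\imath\bar\jmath}$. The monomial $x_{ij}y_{jk}z_{ki}$ is multiplied by $\theta^{(i+j+k-L)^2}$. As $\theta\to0$, the cubic tends to
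$$\tau\sum_{i+j+k=L}x_{ij}y_{jk}z_{ki}.$$
This sum has $m(m+1)/2$ terms, and every remaining variable occurs in exactly one of them. The function $xyz-x-y-z$ has the two nondegenerate critical points $\pm(1,1,1)$. The claim follows for small $\eta$. ∎

**Theorem 5.** *For $n=3m$, there is a two-player game with $B_i=R_i=I$, diagonal $A$ and $Q_i\succ0$ that has at least $2^{m(m+1)/2}$ regular equilibria. For every $n\ge1$,*
$$2^{n^2/20}\le M(n,2)\le2^{n(n+1)}.$$

*Proof. Step 1: a cubic potential.* Let $A$ be symmetric and $S_1=S_2=I$. Put $Y_0=-F$ and $Y_i=F+P_i$ for $i=1,2$. This identifies pairs $(P_1,P_2)$ with symmetric triples satisfying $Y_0+Y_1+Y_2=A$. Equation (2) becomes $Y_i^2-Y_0^2+Q_i=0$.

Hence the regular equilibria are the nondegenerate critical points, with $Y_0\succ0$, of
$$\tfrac13\operatorname{tr}(Y_0^3+Y_1^3+Y_2^3)+\operatorname{tr}(Q_1Y_1+Q_2Y_2)$$
on this affine space.

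We will choose diagonal matrices $D_0,D_1,D_2$ and small symmetric matrices $C_1,C_2$, and set
$$A=D_0+D_1+D_2,\qquad Q_i=D_0^2-D_i^2-C_i.$$
Write $Y_a=D_a+X_a$, so that $X_0+X_1+X_2=0$. Up to a constant, the potential is $\Psi(X)-\operatorname{tr}(C_1X_1+C_2X_2)$, where
$$\Psi(X)=\sum_{a=0}^2\operatorname{tr}\big(D_aX_a^2+\tfrac13X_a^3\big).$$

Let $d_\alpha\in\mathbb R^3$ collect the $\alpha$-th diagonal entries of the $D_a$. Let $\xi_{\alpha\beta}$ collect the $(\alpha,\beta)$ entries of the $X_a$. It lies in the plane $\xi_0+\xi_1+\xi_2=0$. On this plane define $\phi_w(\xi)=\sum_aw_a\xi_a^2$. The quadratic part of $\Psi$ is
$$\sum_\alpha\phi_{d_\alpha}(\xi_{\alpha\alpha})+\sum_{\alpha<\beta}\phi_{d_\alpha+d_\beta}(\xi_{\alpha\beta}).$$
In the coordinates $(\xi_1,\xi_2)$, the determinant of $\phi_w$ is
$$\Delta(w)=w_0w_1+w_1w_2+w_2w_0.$$
This is a quadratic form of signature $(1,2)$. We write $\langle\cdot,\cdot\rangle$ for its bilinear form.

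*Step 2: three base points.* Take
$$d^1=(12,10,-7),\qquad d^2=(12,-2,1),\qquad d^3=(12,2,-1).$$
The values $\Delta(d^g)$ are $-34$, $-14$ and $10$, so each $\phi_{d^g}$ is nondegenerate. The sums $w^{gg'}=d^g+d^{g'}$ are linearly independent, and each gives a form of rank one:

| $gg'$ | $w^{gg'}$ | kernel vector $\xi^{gg'}$ |
|---|---|---|
| 12 | $(24,8,-6)$ | $(1,3,-4)$ |
| 23 | $(24,0,0)$ | $(0,1,-1)$ |
| 31 | $(24,12,-8)$ | $(1,2,-3)$ |

*Step 3: curves through the base points.* Let $\{g,g',g''\}=\{1,2,3\}$. The equations $\Delta(d+d^{g'})=\Delta(d+d^{g''})=0$ define an analytic curve $d^g(t)$ with $d^g(0)=d^g$. Its tangent $\zeta^g\ne0$ is orthogonal to $w^{gg'}$ and $w^{gg''}$.

We claim that $\langle\zeta^g,\zeta^{g'}\rangle\ne0$. Otherwise $\zeta^{g'}$ lies in the span of $w^{gg'}$ and $w^{gg''}$. In signature $(1,2)$, nonproportional null vectors are never orthogonal. Orthogonality to $w^{gg'}$ therefore makes $\zeta^{g'}$ a multiple of $w^{gg'}$. This contradicts its orthogonality to $w^{g'g''}$.

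The function $\Delta(d^g(t)+d^{g'}(t'))$ vanishes on both axes. Hence
$$\Delta\big(d^g(t)+d^{g'}(t')\big)=tt'\big(2\langle\zeta^g,\zeta^{g'}\rangle+o(1)\big).\tag{10}$$

*Step 4: rescaling.* Index the state by $\alpha=(g,i)$, with $g\in\{1,2,3\}$ and $0\le i<m$. Put $d_{(g,i)}=d^g(\epsilon h_i)$.

For indices in the same group $g$, the form on $\xi_{\alpha\beta}$ has a nondegenerate limit as $\epsilon\to0$. For $\alpha=(g,i)$ and $\beta=(g',j)$ in different groups, complete the square and use (10). This gives coordinates $(u,v)$ in which
$$\xi_{\alpha\beta}=u\big(\xi^{gg'}+o(1)\big)+v\xi',\qquad
\phi_{d_\alpha+d_\beta}=\epsilon^2\big(c_{gg'}h_ih_j+o(1)\big)u^2+\big(\kappa_{gg'}+o(1)\big)v^2.$$
Here $\xi'$ is a fixed vector of the plane, independent of $\xi^{gg'}$. The constants $c_{gg'}$ and $\kappa_{gg'}$ are nonzero and do not depend on $h$. Name the coordinate $u$ as $x_{ij}$, $y_{ij}$ or $z_{ij}$, for $gg'=12$, $23$ or $31$ respectively.

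Scale these coordinates by $\epsilon^2$ and all others by $\epsilon^3$, and divide $\Psi$ by $\epsilon^6$. A cubic term survives the limit only if it is a product of three $u$-coordinates. Its three indices then lie in three different groups. The coefficient of $x_{ij}y_{jk}z_{ki}$ tends to
$$2\sum_a\xi^{12}_a\xi^{23}_a\xi^{31}_a=-12.$$
The limit is therefore (9) with $\tau=-12$, plus a nondegenerate quadratic form in the other coordinates.

Choose $h$ and a linear form by Lemma 4. Undoing the scaling gives $C_1,C_2=O(\epsilon^3)$ and $2^{m(m+1)/2}$ nondegenerate critical points with $X=O(\epsilon^2)$. The first entry of each $d^g$ exceeds the absolute values of the other two. Hence $Q_i\succ0$ and $Y_0\succ0$ for small $\epsilon$. This proves the first assertion.

Taking $m=\lfloor n/3\rfloor$ and using Lemma 3 gives
$$\log_2M(n,2)\ge\max\{n,\ (n-2)(n+1)/18\}\ge n^2/20.$$
The upper bound is Bézout's. ∎

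## 5 What More Players Can Do

It remains to show that a factor like $N^{n^2}$ in Theorem 2 is necessary. A player's feedback (5) becomes large when the player can barely control the modes it has chosen. We use this to confine the invariant subspaces to the solutions of an incidence problem.

### 5.1 From Subspaces to Equilibria

Let $n\ge2$, and give each player a complete flag in $\mathbb R^n$. For a tuple of subspaces $(W_1,\dots,W_N)$, let $K_i$ denote the member of the $i$-th flag of codimension $\dim W_i$.

**Definition 2.** The tuple is *rigid* if there are a decomposition $\mathbb R^n=Z_1\oplus\dots\oplus Z_s$ and disjoint sets of players $I_1,\dots,I_s$ with the following properties.

(i) For each $j$, we have $W_i=Z_j$ for all $i\in I_j$, and restriction and projection give a bijection
$$\operatorname{Hom}(Z_j,\mathbb R^n/Z_j)\to\bigoplus_{i\in I_j}\operatorname{Hom}\big(Z_j\cap K_i,\ \mathbb R^n/(Z_j+K_i)\big).$$

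(ii) For every other player, $W_i$ is a sum of some of the $Z_j$, and $W_i\cap K_i=0$.

In (i), the left side is the tangent space of the Grassmannian at $Z_j$. The summands on the right are the normal spaces of the loci on which $\dim(Z\cap K_i)$ is constant. So (i) says that these loci meet transversally at the isolated point $Z_j$.

**Theorem 6.** *If $N$ flags admit $k$ distinct rigid tuples, then $M(n,N+6)\ge k$.*

*Proof.* See Appendix A. ∎

The six additional players hold the closed-loop matrix near a multiple of the identity. In that regime, player $i$'s term in (6) is close to a multiple of the projection onto its subspace along $K_i$.

### 5.2 Construction 1: Lines and Hyperplanes

**Theorem 7.** *For each $n$ there is $c_n>0$ such that $M(n,N)\ge c_n2^{nN}N^{n^2-n}$ for all $N\ge2$.*

*Proof.* Lemma 3 covers $n=1$ and any bounded range of $N$. Let $n\ge2$ and $N'=N-6\ge n^2-n$, and take $N'$ generic flags.

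Choose an unordered family of $n$ disjoint sets $I_j$, each containing $n-1$ players. Let $Z_j$ be the line in which the hyperplanes of these players meet, and put $W_i=Z_j$ for $i\in I_j$. The lines are independent, and (i) holds. Each remaining player may take any of the $2^n$ sums of these lines, and (ii) holds by genericity.

The tuple determines all these choices, because the players in $\bigcup_jI_j$ are exactly those with $W_i\cap K_i\ne0$. So there are at least
$$\frac{N'!}{n!\,(n-1)!^{\,n}\,(N'-n^2+n)!}\;2^{n(N'-n^2+n)}$$
rigid tuples. Theorem 6 completes the proof. ∎

### 5.3 Construction 2: Schubert Problems

When $n$ grows, we need incidence problems that themselves have many solutions.

**Theorem 8.** *For all integers $s\ge2$ and $k,r\ge1$,*
$$M\big(skr,\ s(s-1)k^2+6\big)\ge\Big(\frac k{2e}\Big)^{s(s-1)k^2r^2}.$$

*Proof.* Put $m=kr$, $n=sm$ and $q=(s-1)k^2$. For a subspace $K$ of codimension $m$, the condition $\dim(Z\cap K)\ge r$ defines a Schubert variety in the Grassmannian of $m$-planes. Its partition is the $r\times r$ square, and it is smooth exactly where $\dim(Z\cap K)=r$. Since $qr^2=m(n-m)$, imposing $q$ such conditions gives a Schubert problem with a finite number $d$ of complex solutions.

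Vakil (2006) proved that every Schubert problem on a Grassmannian has a real instance whose solutions are $d$ distinct real points. Each point then has intersection multiplicity one, so the varieties are smooth and transverse there (Fulton, 1998, Section 8.2). Thus each solution satisfies (i).

Take $s$ generic real translates of this instance. Assign their $sq$ subspaces to $sq$ players, and extend each subspace to a flag. Any choice of one solution from each translate is a direct-sum decomposition of $\mathbb R^n$. This gives $d^s$ rigid tuples. By Theorem 6, it suffices to prove that $d\ge(k/2e)^{qr^2}$.

We use standard facts about symmetric functions (Macdonald, 1995, Chapter I). Let $f$ be the Schur function of the $r\times r$ square. Then $d$ is the coefficient in $f^q$ of the Schur function of the $m\times(n-m)$ rectangle.

Cut this rectangle into $q$ squares of side $r$. Add them one antidiagonal at a time, and let $t_1,\dots,t_{sk-1}$ be the numbers of squares added. The squares on one antidiagonal share no row or column, so $t$ of them form a skew shape with skew Schur function $f^t$. Multiplication by $f^t$ therefore adds this antidiagonal with coefficient $\langle f^t,f^t\rangle$, in the Hall inner product. Littlewood–Richardson coefficients are nonnegative, so
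$$d\ge\prod_u\langle f^{t_u},f^{t_u}\rangle.$$

Expand $f$ in power sums. The coefficient of $p_1^{r^2}$ is the reciprocal of the product of the hook lengths of the square. These have mean $r$, so the coefficient is at least $r^{-r^2}$. The power-sum basis is orthogonal, with $\langle p_1^b,p_1^b\rangle=b!$. Hence
$$\langle f^t,f^t\rangle\ge(tr^2)!\;r^{-2tr^2}\ge(t/e)^{tr^2}.$$
Finally, $\sum_ut_u=q$, and the mean of the $t_u$ is at least $k/2$. Convexity of $t\log t$ gives $d\ge(k/2e)^{qr^2}$. ∎

### 5.4 The Growth Rate

**Theorem 9.** *There are absolute constants $c,c'>0$ such that, for all $n\ge1$ and $N\ge2$,*
$$c\,(nN+n^2\log N)\le\log M(n,N)\le c'\,(nN+n^2\log N).$$

*Proof.* Theorem 2 gives the upper bound, and Lemma 3 gives $\log_2M\ge nN/2$. It remains to bound $\log M$ below by a constant multiple of $n^2\log N$. Let $N_0$ be a large absolute constant.

- If $N\le N_0$, use Theorem 5 and monotonicity in $N$.
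- If $N\ge n^2$, then $nN\ge n^2\sqrt N\ge n^2\log N$.
- If $N_0<N<n^2$, take $s=2$, $k=\lfloor\sqrt N/2\rfloor$ and $r=\lfloor n/2k\rfloor\ge1$. Then $2k^2+6\le N$, $n/2\le2kr\le n$, and $k/2e\ge N^{1/4}$. Theorem 8 and Lemma 3 give $\log M\ge\frac1{32}n^2\log N$. ∎

**Corollary 10.** *Let $N\to\infty$, with $n$ depending on $N$. If $n\log N=o(N)$, then $\log_2M(n,N)\sim nN$. If $N=o(n\log N)$, then*
$$\tfrac12-o(1)\le\frac{\log M(n,N)}{n^2\log N}\le2+o(1).$$

*Proof.* Theorem 2 and Lemma 3 give everything except the constant $\frac12$. For that constant, fix $s$ and apply Theorem 8 with $k=\lfloor\sqrt{N-6}/s\rfloor$ and $r=\lfloor n/sk\rfloor$. Since $\sqrt N=o(n)$, we have $skr\sim n$. The ratio is therefore at least $\frac12(1-\frac1s)-o(1)$. Now let $s\to\infty$. ∎

So product games have the asymptotically correct exponent when $N\gg n\log N$. They miss it by an unbounded factor when $N\ll n\log N$.

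## 6 Related Work

**Counting Equilibria.** Engwerda (2000; 2016) counts scalar equilibria by fixing the closed-loop coefficient and choosing one of two roots for each player. Section 3.1 is the matrix form of that device. Discrete-time and discounted counts are given by Nortmann, Sassano & Mylvaganam (2025), Salizzoni, Ouhamma & Kamgarpour (2025), and Cavalagli, Bemporad & Zanon (2026), all for scalar states. For vector states, Possieri & Sassano (2015) compute all equilibria of a given game algebraically, and Kricheli (2026) records a Bézout bound exponential in $Nn^2$. Definition 1 follows McKelvey & McLennan (1997), who found the maximal number of regular totally mixed equilibria of a finite game.

**Invariant Subspaces and Riccati Equations.** The correspondence between Riccati solutions and invariant subspaces is classical (Lancaster & Rodman, 1995). You et al. (2025) use it to study how the number of Bellman solutions grows with dimension, which prompted our question and our approach. Their count $\binom{2n}{n}$ includes nonsymmetric matrices. Only symmetric solutions matter here. Generically there are $2^n$ of them over $\mathbb C$, which explains the factor $2^{nN}$.

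**Systems with Many Real Solutions.** The second set of weights in Lemma 4 is Strassen's (1987) degeneration of matrix multiplication to independent scalar products. The reality of Schubert problems is Vakil's (2006) theorem. Schubert calculus appears in control through pole placement (Brockett & Byrnes, 1981). Placing one solution near each intersection of poles, as we do in Theorem 6, is analogous to counting critical points of products of linear forms by their hyperplane arrangement (Varchenko, 1995). Our contribution is the realization of these structures as stabilizing equilibria, together with the matching upper bound.

## 7 Conclusion

The maximal number of linear feedback Nash equilibria of a generic LQ differential game is $\exp\Theta(nN+n^2\log N)$. The lower bounds hold on open sets of games with positive definite weights. By (2), every equilibrium of such a game has positive definite value matrices. Positivity and stability, which identify the correct Bellman solution for one player, can thus leave $2^{\Omega(n^2)}$ candidates for two.

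We have not found the exact value of $M(n,N)$ for $n\ge2$, or the sharp constant in front of $n^2\log N$. For fixed $n$, the power of $N$ is located only between $n^2-n$ and $n^2-1$. Our upper bound also uses the standard cost (1), in which players do not pay for each other's controls. With such cross terms, fixing the closed loop no longer decouples the players.

## A Additional Proofs

### Proof of Lemma 3

Add a player with $S_{N+1}=0$. Its equation is a uniquely solvable Lyapunov equation that does not affect the others. The Jacobian (4) becomes block triangular with invertible diagonal blocks. This proves the first inequality.

Next consider the scalar game with $A=S_i=1$ and $Q_i=0$. Let any $k\ge1$ players choose $W_i=\mathbb R$, and let the rest choose $W_i=0$. Equation (6) reads $(2k-1)G=1$. Lemma 1 gives $2^N-1$ regular equilibria.

Multiply the data $A,S_i$ of this scalar game by $\theta>0$, which leaves its solutions $P_i$ unchanged. Take its direct sum with a game attaining $M(n,N)$. At a direct sum of regular equilibria, (4) preserves the two diagonal blocks and the off-diagonal block. It is invertible on the diagonal blocks. On the off-diagonal block it has the form $\mathcal T+\frac\theta2J\otimes I_n$, where $\mathcal T$ does not depend on $\theta$ and $J$ is the Jacobian of the unscaled scalar game. For large $\theta$, this is invertible at all of the finitely many direct sums. ∎

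### Proof of Theorem 6

We first solve a limiting equation near each rigid tuple. We then show that it is a limit of equations of the form (6). All parameters of the game are chosen once for the whole finite family of tuples.

**Step 1: a positive operator.** Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the orthogonal projections onto
$$\operatorname{span}\{e_1\},\qquad\operatorname{span}\{e_j+e_{j+1}:j\text{ odd}\},\qquad\operatorname{span}\{e_j+e_{j+1}:j\text{ even}\},$$
where $1\le j<n$. Put $\Lambda_{a+3}=I-\Lambda_a$ for $a=1,2,3$.

A matrix $E$ commuting with these projections is scalar. Indeed, $Ee_1=ce_1$ for some $c$. One of $\Lambda_2,\Lambda_3$ maps $e_j$ to $(e_j+e_{j+1})/2$, so $Ee_j=ce_j$ implies $Ee_{j+1}=ce_{j+1}$.

On the space $\mathfrak{sl}_n$ of real traceless matrices, define
$$\mathcal LE=\frac12\sum_{a=1}^6(I-\Lambda_a)E^\top\Lambda_a.$$
This matrix is traceless. In the Frobenius norm,
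$$\operatorname{tr}(E\,\mathcal LE)=\frac12\sum_a\|\Lambda_aE(I-\Lambda_a)\|^2>0\qquad(0\ne E\in\mathfrak{sl}_n).\tag{11}$$

**Step 2: a linear equation for each tuple.** Fix a rigid tuple, and call the players in $\bigcup_jI_j$ *active*. Let $\mathcal V$ be the space of traceless matrices preserving every $Z_j$.

For $i\in I_j$, put $r_i=\dim(Z_j\cap K_i)$. Let the $r_i$ columns of $a_i$ be a basis of $Z_j\cap K_i$. Let the $r_i$ rows of $b_i$ be a basis of the annihilator of $Z_j+K_i$.

The natural map $\mathfrak{sl}_n\to\bigoplus_j\operatorname{Hom}(Z_j,\mathbb R^n/Z_j)$ is onto with kernel $\mathcal V$. By (i), the map $E\mapsto(b_iEa_i)_{i\text{ active}}$ is also onto with kernel $\mathcal V$. Its adjoint for the trace form is $(\Xi_i)\mapsto\sum_ia_i\Xi_ib_i$, whose values are traceless because $b_ia_i=0$. This adjoint is injective, and its image is the annihilator of $\mathcal V$.

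It follows that
$$\mathcal V\times\prod_{i\text{ active}}\mathbb R^{r_i\times r_i}\to\mathfrak{sl}_n,\qquad(E,\Xi)\mapsto\mathcal LE+\sum_ia_i\Xi_ib_i\tag{12}$$
is an isomorphism. The dimensions agree. If the image of $(E,\Xi)$ vanishes, pairing it with $E$ and using (11) gives $E=0$, and then $\Xi=0$.

Choose a generic $C\in\mathfrak{sl}_n$. For every tuple in the family, its preimage $(E^*,\Xi^*)$ under (12) has all $\Xi_i^*$ invertible. Moreover, $E^*$ has simple spectrum, since $\mathcal V$ contains such matrices.

**Step 3: solutions near the poles.** For $E$ near $E^*$, the subspaces $Z_j$ and $W_i$ continue to spectral subspaces $Z_j(E)$ and $W_i(E)$. The map $E\mapsto(Z_j(E))_j$ is a submersion at $E^*$, because $Z_j(gE^*g^{-1})=gZ_j$ for $g$ near $I$. It is locally constant on $\mathcal V$. By counting dimensions, the kernel of its differential is $\mathcal V$.

Let $\Pi_i(E)$ be the projection onto $W_i(E)$ along $K_i$, where it exists. By (ii), it is analytic near $E^*$ for inactive players.

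For $i\in I_j$, choose a matrix $\beta$ of full row rank with kernel $K_i$ and first rows $b_i$. Choose a basis matrix $V$ of $Z_j(E)$ that depends analytically on this subspace and has first columns $a_i$ at $Z_j$. Then $\Pi_i=V(\beta V)^{-1}\beta$.

At $E^*$ we have $\beta V=\operatorname{diag}(0_{r_i},D)$ with $D$ invertible. Let $Y_i(E)$ be the Schur complement of the lower right block of $\beta V$. Block inversion gives
$$\Pi_i(E)=a_i(E)\,Y_i(E)^{-1}\,b_i(E)+(\text{analytic in }E).$$
Here $a_i(E)$ and $b_i(E)$ are analytic, and equal $a_i$ and $b_i$ on $\mathcal V$. Also $Y_i(E^*)=0$, and the differential of $Y_i$ is the upper left block of $\beta\,dV$. This is the $i$-th component of the map in (i). Hence the differential of $(Y_i)_i$ at $E^*$ has kernel $\mathcal V$.

Consider the equation
$$\mathcal LE+\rho\sum_{i=1}^N\Pi_i(E)^\circ=C.\tag{13}$$
For $\rho\ne0$, set $\Xi_i=\rho Y_i(E)^{-1}$. Then (13) is equivalent to the square system
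$$Y_i(E)=\rho\,\Xi_i^{-1},\qquad\mathcal LE+\Big(\sum_{i\text{ active}}a_i(E)\,\Xi_i\,b_i(E)\Big)^\circ+\rho\,\psi(E)=C,$$
where $\psi$ is analytic.

This system is analytic at $\rho=0$, where $(E^*,\Xi^*)$ solves it. A vector $(\delta E,\delta\Xi)$ in the kernel of its Jacobian has $\delta E\in\mathcal V$, by the first equations. The last equation then puts it in the kernel of (12), so it vanishes.

The implicit function theorem gives a regular solution for all small $\rho$. For $\rho>0$, the derivative of the first equations in $\Xi$ is invertible, so eliminating $\Xi$ preserves regularity. Thus (13) has a regular solution $E_\rho\to E^*$, at which all the $\Pi_i$ exist.

**Step 4: choosing $A$.** Put $A^\top=I+TC$, with $T$ large. In the unknowns $(\lambda,E)\in(0,\infty)\times\mathfrak{sl}_n$, consider
$$\lambda\Big(\frac{11}2I+\mathcal LE+\sum_{i=1}^N\Pi_i(E)\Big)=A^\top.\tag{14}$$
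Its trace involves only $\lambda$, and gives
$$\lambda=\frac{n}{11n/2+\sum_i\dim W_i}.$$
Invariant subspaces do not change when $E$ is scaled. So the traceless part of (14) is (13) for the matrix $\rho E$, with $\rho=\lambda/T$.

Hence every tuple gives a regular solution of (14), with $E=E_\rho/\rho$. Its subspaces $W_i(E)$ tend to $W_i$ as $T\to\infty$. Fix $T$ so large that different rigid tuples give different tuples $(W_i(E))_i$.

**Step 5: choosing $S_1,\dots,S_N$.** Let $\beta_1,\dots,\beta_n$ be row vectors such that, for every $d$, the first $d$ cut out the codimension-$d$ member of the $i$-th flag. Put
$$S_i=\sum_{l=1}^n\delta^l\beta_l^\top\beta_l\succ0.$$
Let $W$ be a $d$-dimensional complement of that member. Normalize its basis $V$ so that $\beta_lV=e_l^\top$ for $l\le d$. The $l$-th row of $V^\top S_i$, divided by $\delta^l$, equals
$$\beta_l+\sum_{l'>d}\delta^{l'-l}(\beta_{l'}V)_l\,\beta_{l'}.$$
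So the projection $V(V^\top S_iV)^{-1}V^\top S_i$ is analytic in $(W,\delta)$ at $\delta=0$. Its value there is the projection onto $W$ along the flag member.

Fix $\delta>0$ so small that all our regular solutions of (14) persist, with distinct tuples of subspaces, when each $\Pi_i$ is replaced by this projection.

**Step 6: the six additional players.** Give player $N+a$ the subspace $\mathbb R^n$ and the matrix
$$S_{N+a}=\Lambda_a+\epsilon^2(I-\Lambda_a).$$
In (6), substitute $G=\frac\lambda2(I+\epsilon^2E)$. For $\epsilon>0$ this is a local diffeomorphism from $(\lambda,E)$ to $G$, and $G$ has the same spectral subspaces as $E$.

For $i\le N$, we have $\Gamma=\frac\lambda2I+O(\epsilon^2)$ in (5). Therefore
$$P_iS_i=\lambda V(V^\top S_iV)^{-1}V^\top S_i+O(\epsilon^2).$$

For player $N+a$, take $V=I$, put $U=\Lambda_a+\epsilon(I-\Lambda_a)$, and write $X=\lambda^{-1}U\tilde XU$. Equation (5) becomes
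$$\tilde X+\tfrac12\big(\tilde E^\top\tilde X+\tilde X\tilde E\big)=I,\qquad\tilde E=\epsilon^2UEU^{-1}=\epsilon\,\Lambda_aE(I-\Lambda_a)+O(\epsilon^2).$$
Thus $\tilde X^{-1}=I+\frac12(\tilde E+\tilde E^\top)+O(\epsilon^2)$, and
$$P_{N+a}S_{N+a}=\lambda U^{-1}\tilde X^{-1}U=\lambda\Big(I+\tfrac12(I-\Lambda_a)E^\top\Lambda_a\Big)+O(\epsilon).$$

All remainders are analytic in $(\lambda,E,\epsilon)$. Adding these terms to $-G$, we see that the left side of (6) converges in $C^1$, near each of our solutions, to the left side of (14) as modified in Step 5.

For small $\epsilon$, each rigid tuple therefore gives a regular solution of (6) with $-G$ Hurwitz. By Lemma 1, it gives a regular equilibrium. These equilibria belong to one game with $N+6$ players, and they are distinct because the ranges of the $P_i$ recover the tuples of subspaces. Finally, perturb each $Q_i=0$ to a positive definite matrix. ∎
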